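\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A short proof of the high-order block RIP condition for mixed $l_2/l_p$ minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Liu, Hou and Wang showed that mixed $l_2/l_p$ minimization stably recovers nearly block $s$-sparse signals when $\delta_{ts}<\phi(t,p)$ for some $1<t\le2$. We give a short, self-contained proof with the same threshold and the same error constants. It uses neither the sparse representation of an $l_p$-polytope nor the quadratic identity that accompanies it. Instead, a vector of weights is rounded two coordinates at a time, and polarization and the arithmetic--geometric mean inequality do the rest. The argument covers every real $t>1$ at once.

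{\bf Keywords.}~~Compressed sensing; block restricted isometry property; mixed $l_2/l_p$ minimization; pipage rounding.
\end{quote}

\section{Introduction}\label{sec.1}

In many applications of compressed sensing, the significant entries of a signal come in groups that are known in advance. One observes
\[
y=\Phi x+e,
\]
where $\Phi\in\mathbb R^{n\times N}$ is given and $e$ is noise. The unknown $x\in\mathbb R^N$ is divided into consecutive blocks $x[1],\dots,x[M]$ of lengths $d_1,\dots,d_M$, and it is \emph{block $s$-sparse} if at most $s$ of them are nonzero. For $0<p\le1$, mixed $l_2/l_p$ minimization estimates $x$ by
\begin{equation}\label{min}
\hat x\in\arg\min_{\tilde x\in\mathbb R^N}\|\tilde x\|_{2,p}^p\quad\text{s.t.}\quad y-\Phi\tilde x\in\mathcal B,
\end{equation}
where $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$. The two usual choices of $\mathcal B$ are
\[
\mathcal B^{l_2}(\varepsilon)=\{e:\|e\|_2\le\varepsilon\},\qquad
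\mathcal B^{DS}(\varepsilon)=\{e:\|\Phi^\top e\|_\infty\le\varepsilon\}.
\]
Guarantees for (\ref{min}) are expressed through the block restricted isometry property (block RIP).

\begin{definition}[Block RIP \cite{EM}]
For a positive integer $m$, the constant $\delta_m$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2
\]
for all block $m$-sparse $z$. As in \cite{CZ,HLHW}, $\delta_{ts}$ means $\delta_{\lceil ts\rceil}$.
\end{definition}

For $p=1$, Eldar and Mishali \cite{EM} proved recovery under $\delta_{2s}<\sqrt2-1$. For blocks of length one, Cai and Zhang \cite{CZ} obtained the condition $\delta_{ts}<\sqrt{(t-1)/t}$, which is sharp for $t\ge4/3$. Li and Chen \cite{LC} carried it over to general blocks. These two proofs write the tail of the error as a convex combination of sparse vectors, a device also found by Xu and Xu \cite{XX}.

For $p<1$, Zhang and Li \cite{ZL} developed an $l_p$ version of this decomposition and determined the optimal bound on $\delta_{2s}$. Chen and Wan \cite{CW} treated $\delta_{ts}$ for $1<t\le2$, and Huang, Liu, Hou and Wang \cite{HLHW} proved the block version. Wan \cite{Wan} studied higher orders for blocks of length one. The decomposition remains the working tool in recent papers such as \cite{LCGY}.

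The purpose of this paper is a simpler proof of the main theorem of \cite{HLHW}. The proof given there constructs the convex combination by induction and estimates its second moment with H\"older's inequality. It inserts the pieces into a three-term quadratic identity and then solves an extremal problem in the norm of the tail. It also needs an outside lemma to compare tail and head, and a separate argument when $ts$ is not an integer.

Our starting point is that the form $(1+\delta_{ts})\|z\|_2^2-\|\Phi z\|_2^2$, although it may be indefinite, is convex in every direction that involves only two blocks. So mass can be moved between two blocks at a time until a single sparse vector remains, and the block RIP is applied to that vector. This procedure is the pipage rounding of Ageev and Sviridenko \cite{AS}. The weights we round, proportional to the $p$th powers of the block norms, are implicit in \cite{ZL}. Adding the large tail blocks to the head, which matters only for $t>2$, is an idea from \cite{CZ}. None of these works is needed to check the proof.

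Section \ref{sec.2} contains the notation and the only lemma. The results are stated in Section \ref{sec.3} and proved in Section \ref{sec.4}. Section \ref{sec.5} concludes.

\section{Preliminaries}\label{sec.2}

Fix $0<p\le1$ and an integer $1\le s\le M$. For a set $T$ of block indices, $x_T$ is obtained from $x$ by setting the blocks outside $T$ to zero. The vector $x_{\max(s)}$ keeps $s$ blocks of largest $l_2$ norm, with ties broken arbitrarily, and $x_{-\max(s)}=x-x_{\max(s)}$. We write $\sigma(\Phi)$ for the spectral norm of $\Phi$.

In the following lemma, the $i$th block counts only as a fraction $\pi_i$ of a block, and in exchange its squared norm is divided by $\pi_i$.

\begin{lemma}\label{lem}
Let $m\ge2$ be an integer, $\delta=\delta_m$, and
\[
Q(u,v)=(1+\delta)\langle u,v\rangle-\langle\Phi u,\Phi v\rangle .
\]
Let $H,J$ be disjoint sets of block indices, and let $\pi\in(0,1]^J$ satisfy $|H|+\sum_{i\in J}\pi_i\le m$. Then for all $h=h_H+h_J$ and $\gamma,\eta\ge0$,
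\[
Q(\gamma h_H+\eta h_J,\,h)\le\frac\delta2\Big((\gamma+1)^2\|h_H\|_2^2+(\eta+1)^2\sum_{i\in J}\frac{\|h[i]\|_2^2}{\pi_i}\Big).
\]
\end{lemma}

\begin{proof}
The block RIP says that
\begin{equation}\label{Q}
0\le Q(z,z)\le2\delta\|z\|_2^2\quad\text{for block $m$-sparse }z.
\end{equation}
For $\xi\in\mathbb R^J$, put $u(\xi)=\sum_{i\in J}(\xi_i/\pi_i)h_{\{i\}}$ and
\begin{align*}
F(\xi)={}&Q\big(\gamma h_H+\eta u(\xi),\,h_H+u(\xi)\big)\\
&-\frac\delta2\Big((\gamma+1)^2\|h_H\|_2^2+(\eta+1)^2\sum_{i\in J}\xi_i\frac{\|h[i]\|_2^2}{\pi_i^2}\Big).
\end{align*}
We must show that $F(\pi)\le0$. If $\zeta$ has at most two nonzero entries, the quadratic $\tau\mapsto F(\xi+\tau\zeta)$ is convex, because its $\tau^2$ coefficient is $\eta Q(u(\zeta),u(\zeta))\ge0$. On a segment with such a direction, $F$ is therefore largest at an endpoint.

Start from $\xi=\pi$. While two coordinates lie in $(0,1)$, raise one and lower the other at the same rate until one of them reaches $0$ or $1$. Of the two ways to do this, take the one that ends with the larger $F$. If a single coordinate remains in $(0,1)$, replace it by $0$ or $1$, again taking the larger $F$. We arrive at $\xi\in\{0,1\}^J$ with
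\[
F(\pi)\le F(\xi),\qquad \sum_{i\in J}\xi_i\le\Big\lceil\sum_{i\in J}\pi_i\Big\rceil\le m-|H|.
\]
Now $v=\gamma h_H+\eta u(\xi)$ and $z=h_H+u(\xi)$ are supported on a common set of at most $m$ blocks. By (\ref{Q}),
\[
4Q(v,z)=Q(v+z,v+z)-Q(v-z,v-z)\le2\delta\|v+z\|_2^2 .
\]
Since $\xi_i^2=\xi_i$, this is the inequality $F(\xi)\le0$.
\end{proof}

\section{Main Results}\label{sec.3}

For $t>1$, the function
\[
g(\mu)=\frac p2\mu^{2/p}+\mu-\frac{2-p}{2(t-1)}
\]
increases strictly on $[0,\infty)$ from a negative value to infinity. From now on $\mu$ is its unique positive zero, and
\[
\phi=\phi(t,p)=\frac{\mu}{\frac{2-p}{t-1}-\mu}.
\]
In terms of $\gamma=1/\phi$, these two definitions read
\begin{equation}\label{gamma}
\gamma+1=\frac{2-p}{(t-1)\mu},\qquad \gamma-1=p\,\mu^{2/p-1}.
\end{equation}
In particular, $0<\phi<1$.

\begin{theorem}\label{the.1}
Suppose that $\delta_{ts}<\phi(t,p)$ for some $t>1$. Let $x\in\mathbb R^N$ and $y=\Phi x+e$, where $\|e\|_2\le\rho$, and let $\varepsilon\ge\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2$. Then every solution $\hat x$ of (\ref{min}) with $\mathcal B=\mathcal B^{l_2}(\varepsilon)$ satisfies
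\[
\|\hat x-x\|_2\le C_1(\varepsilon+\rho)+C_2\|x_{-\max(s)}\|_2,
\]
where $C_2=\sigma(\Phi)C_1+1$ and
\[
C_1=\sqrt2\left(\frac{\phi}{\phi-\delta_{ts}}\,\frac{(2-p)(1-(t-1)\mu)}{2-p-(t-1)\mu}\sqrt{1+\delta_{ts}}+\phi\sqrt{\frac{1-p}{\phi-\delta_{ts}}}\right).
\]
\end{theorem}

\begin{remark}
For $1<t\le2$ this is Theorem 3.1 of \cite{HLHW}, with identical constants. The proof in \cite{HLHW} applies the block RIP to differences of two block $(t-1)s$-sparse vectors, which requires $t\le2$. In Lemma \ref{lem}, vectors with two nonzero blocks take their place.
\end{remark}

\begin{remark}
The statement in \cite{HLHW} also records that, for $1<t\le2$,
\[
\mu_0:=\frac{\sqrt{1+2p-p^2}-1}{p}\le\mu\le\frac{1-(t-\sqrt{t^2-t})p}{t-1}.
\]
We never use these bounds, but verify them for completeness. Put $r=t-1\le1$. Since $p\mu_0^2+2\mu_0=2-p$ and $0<\mu_0<1$, we have $g(\mu_0)\le0$, which is the lower bound. Next let $a>0$ solve $a^2+2a=1/r$. Then $1/a\le a+2$, so $a^{p-1}\le(a+2)^{1-p}\le1+(1-p)(a+1)$. This rearranges to $g(a^p)\le0$. Hence $\mu\ge a^p$, and
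\[
r\mu=1-\tfrac p2(1+r\mu^{2/p})\le1-\tfrac p2(1+ra^2)=1-(t-\sqrt{t^2-t})p .
\]
\end{remark}

The same argument handles the second noise model.

\begin{theorem}\label{the.2}
Suppose that all blocks have length $d$ and that $\delta_{ts}<\phi(t,p)$ for some $1<t\le2$. Let $y=\Phi x+e$, where $\|\Phi^\top e\|_\infty\le\rho$, and let $\varepsilon\ge\rho+\sigma^2(\Phi)\|x_{-\max(s)}\|_2$. Then every solution $\hat x$ of (\ref{min}) with $\mathcal B=\mathcal B^{DS}(\varepsilon)$ satisfies
\[
\|\hat x-x\|_2\le D_1(\varepsilon+\rho)+D_2\|x_{-\max(s)}\|_2,
\]
where $D_2=\sigma^2(\Phi)D_1+1$ and
\[
D_1=\frac{\sqrt2\,\phi}{\phi-\delta_{ts}}\Big(\sqrt{ds}+(1-p)\phi\sqrt{N-ds}\Big).
\]
\end{theorem}

\begin{remark}
This implies Theorem 3.2 of \cite{HLHW}. After simplification, the constant $D_1$ given there has an extra factor $\sqrt{ds}$ in its second term.
\end{remark}

Taking $\rho=\varepsilon=0$ in Theorem \ref{the.1} gives exact recovery.

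\begin{corollary}\label{cor}
If $\delta_{ts}<\phi(t,p)$ for some $t>1$, then each block $s$-sparse $x$ is the only minimizer of $\|\tilde x\|_{2,p}^p$ subject to $\Phi\tilde x=\Phi x$.
\end{corollary}

\begin{remark}
For $t\ge4/(2+p)$, which is equivalent to $\mu\le1$, no larger threshold works for all $s$. This follows from the construction of Davies and Gribonval \cite{DG} (see also \cite{CZ,ZL}). Take blocks of length one. Let $h$ consist of $s$ ones followed by $\ell=\lceil s/\mu\rceil-1$ entries $\mu^{1/p}$, and choose $\Phi$ with $\Phi^\top\Phi=(1+\phi)(I-hh^\top/\|h\|_2^2)$. For a $\lceil ts\rceil$-sparse unit vector $z$,
\[
\frac{\langle z,h\rangle^2}{\|h\|_2^2}\le\frac{s+(\lceil ts\rceil-s)\mu^{2/p}}{s+\ell\mu^{2/p}}\xrightarrow[s\to\infty]{}\frac{1+(t-1)\mu^{2/p}}{1+\mu^{2/p-1}}=\frac{2\phi}{1+\phi},
\]
where the equality comes from (\ref{gamma}). Thus $\limsup_{s\to\infty}\delta_{ts}\le\phi$. Yet $x=h_{\max(s)}$ is not recovered, since $\Phi(x-h)=\Phi x$ and $\|x-h\|_p^p=\ell\mu<s=\|x\|_p^p$.
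\end{remark}

\section{The proofs of Main Results}\label{sec.4}

Write $\delta=\delta_{ts}$ and $m=\lceil ts\rceil$. Since $t>1$, we have $m\ge2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{the.1}.}
\emph{Step 1: the standard reduction.}
Let $x_{T_0}=x_{\max(s)}$ with $|T_0|=s$, and put $h=\hat x-x_{T_0}$ and $b_i=\|h[i]\|_2$. We have $\|y-\Phi x_{T_0}\|_2\le\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2\le\varepsilon$. So $x_{T_0}$ is feasible, and
\[
\|\Phi h\|_2\le\varepsilon+\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2 .
\]
Minimality of $\hat x$ and the triangle inequality for $\|\cdot\|_{2,p}^p$ give
\[
\|x_{T_0}\|_{2,p}^p\ge\|x_{T_0}+h\|_{2,p}^p\ge\|x_{T_0}\|_{2,p}^p-\sum_{i\in T_0}b_i^p+\sum_{i\notin T_0}b_i^p .
\]
Hence, if $T$ indexes the $s$ largest blocks of $h$,
\begin{equation}\label{cone}
\sum_{i\notin T}b_i^p\le\sum_{i\in T}b_i^p .
\end{equation}
Since $\|\hat x-x\|_2\le\|h\|_2+\|x_{-\max(s)}\|_2$, it suffices to show that (\ref{cone}) implies $\|h\|_2\le C_1\|\Phi h\|_2$. This claim is homogeneous and is trivial for $h=0$, so we scale $h$ to have $\sum_{i\in T}b_i^p=s/\mu$.

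\smallskip
\emph{Step 2: the weights.}
Put
\[
\pi_i=(t-1)\mu\,b_i^p,\qquad H=T\cup\{i:\pi_i>1\},\qquad J=\{i\notin H:b_i>0\}.
\]
Then $h=h_H+h_J$, and by (\ref{cone}),
\[
|H|+\sum_{i\in J}\pi_i\le s+\sum_{i\notin T}\pi_i\le ts\le m .
\]
The mean of $b_i^p$ over $T$ is $1/\mu$. So $b_i^p\le1/\mu$ outside $T$, and $\|h_H\|_2^2\ge\|h_T\|_2^2\ge s\mu^{-2/p}$ by the power mean inequality. Consequently,
\begin{equation}\label{tail}
\sum_{i\in J}b_i^p\le\frac s\mu\le\mu^{2/p-1}\|h_H\|_2^2,\qquad
\|h_J\|_2^2\le\mu^{1-2/p}\sum_{i\in J}b_i^p\le\|h_H\|_2^2 .
\end{equation}

\smallskip
\emph{Step 3: the main estimate.}
The weighted arithmetic--geometric mean inequality gives $(2-p)b^{2-p}\le p\,b^p+2(1-p)b^2$ for $b>0$. Summing over $J$ and using (\ref{tail}) and (\ref{gamma}), we get
\begin{equation}\label{amgm}
(2-p)\sum_{i\in J}b_i^{2-p}\le(\gamma-1)\|h_H\|_2^2+2(1-p)\|h_J\|_2^2 .
\end{equation}
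Let $w=\gamma h_H+(1-p)h_J$, and apply Lemma \ref{lem} with $\eta=1-p$. By (\ref{gamma}) we have $(2-p)/\pi_i=(\gamma+1)b_i^{-p}$, so the lemma and (\ref{amgm}) yield
\begin{align*}
Q(w,h)&\le\frac{\delta(\gamma+1)}2\Big((\gamma+1)\|h_H\|_2^2+(2-p)\sum_{i\in J}b_i^{2-p}\Big)\\
&\le\delta(\gamma+1)\big(\gamma\|h_H\|_2^2+(1-p)\|h_J\|_2^2\big)=\delta(\gamma+1)\langle w,h\rangle .
\end{align*}
By the definition of $Q$, and because $\gamma\delta<1$,
\begin{equation}\label{key}
\langle\Phi w,\Phi h\rangle\ge(1-\gamma\delta)\langle w,h\rangle\ge\frac{\phi-\delta}{\phi^2}\|h_H\|_2^2 .
\end{equation}

\smallskip
\emph{Step 4: the constant.}
Put $X=\|h_H\|_2$. We have $w=(\gamma-1+p)h_H+(1-p)h$, and $\|\Phi h_H\|_2\le\sqrt{1+\delta}\,X$ because $|H|\le m$. So (\ref{key}) and the Cauchy--Schwarz inequality give
\[
(\phi-\delta)X^2\le\phi\big(1-(1-p)\phi\big)\sqrt{1+\delta}\,\|\Phi h\|_2\,X+(1-p)\phi^2\|\Phi h\|_2^2 .
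\]
For $A,B\ge0$, the inequality $X^2\le AX+B$ implies $X\le A+\sqrt B$. Also, by the definition of $\phi$,
\[
1-(1-p)\phi=\frac{(2-p)(1-(t-1)\mu)}{2-p-(t-1)\mu}.
\]
Therefore $\sqrt2X\le C_1\|\Phi h\|_2$. Finally, $\|h\|_2\le\sqrt2X$ by (\ref{tail}). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.2}.}
Here $\|\Phi^\top(y-\Phi x_{\max(s)})\|_\infty\le\rho+\sigma^2(\Phi)\|x_{-\max(s)}\|_2\le\varepsilon$. So $x_{\max(s)}$ is again feasible, $h=\hat x-x_{\max(s)}$ satisfies (\ref{cone}), and
\[
\|\Phi^\top\Phi h\|_\infty\le\varepsilon+\rho+\sigma^2(\Phi)\|x_{-\max(s)}\|_2 .
\]
It suffices to prove $\|h\|_2\le D_1\|\Phi^\top\Phi h\|_\infty$. Scale $h$ as before, so that Steps 2 and 3 apply. Outside $T$ we have $\pi_i\le t-1\le1$, so $H=T$. Then (\ref{key}) and (\ref{tail}) give
\[
\frac{\phi-\delta}{\phi^2}X^2\le\|w\|_1\|\Phi^\top\Phi h\|_\infty\le\big(\gamma\sqrt{ds}+(1-p)\sqrt{N-ds}\big)X\,\|\Phi^\top\Phi h\|_\infty .
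\]
Together with $\|h\|_2\le\sqrt2X$, this is the required bound. \qed

\section{Conclusion}\label{sec.5}

The recovery theorem of \cite{HLHW}, with its explicit constants, follows from one rounding lemma and the arithmetic--geometric mean inequality. The equation defining $\mu$ enters only in (\ref{amgm}), where it makes the bound on $Q(w,h)$ a multiple of $\langle w,h\rangle$. The resulting inequality (\ref{key}) serves both noise models, and it holds for every $t>1$, whether or not $ts$ is an integer.

\begin{thebibliography}{99}\small

\bibitem{EM} Y. C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (2009) 5302--5316.

\bibitem{CZ} T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory 60 (2014) 122--132.

\bibitem{HLHW} J. Huang, X. Liu, J. Hou, J. Wang, The high-order block RIP for non-convex block-sparse compressed sensing, arXiv:2006.06344 (2020).

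\bibitem{LC} Y. Li, W. Chen, The high order block RIP condition for signal recovery, J. Comput. Math. 37 (2019) 61--75.

\bibitem{XX} G. Xu, Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals, arXiv:1305.6021 (2013).

\bibitem{ZL} R. Zhang, S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019) 566--584.

\bibitem{CW} B. Chen, A. Wan, General RIP bounds of $\delta_{tk}$ for sparse signals recovery by $\ell_p$ minimization, Neurocomputing 363 (2019) 306--312.

\bibitem{Wan} A. Wan, Uniform RIP conditions for recovery of sparse signals by $\ell_p$ $(0<p\le1)$ minimization, IEEE Trans. Signal Process. 68 (2020).

\bibitem{LCGY} Z. Li, W. Chen, H. Ge, D. Yang, A novel two-parameter penalty: relaxation degree analysis and sparse signal recovery, arXiv:2603.09722 (2026).

\bibitem{AS} A. A. Ageev, M. I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004) 307--328.

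\bibitem{DG} M. E. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inf. Theory 55 (2009) 2203--2214.

\end{thebibliography}
\end{document}
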